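\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tbar}{\bar{\tau}}

\title[The Price of Local Synchrony]{The Price of Local Synchrony in Decentralized Optimization with Independently Sampled Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study decentralized algorithms that sample edges independently from a fixed distribution and require each node to perform its exchanges in the sampled order. This rule, called local synchrony, underlies the ESDACD algorithm of Hendrikx, Bach and Massouli\'e. We show that it has a polynomial cost when delays are unequal. First, for every graph on $n$ nodes, every sampling distribution and all deterministic delays, an eigenvalue equation determines the average time per iteration within a factor $O((1+\ln(\tau_{\max}/\tau_{\min}))\ln^3 n)$. Second, we exhibit a tree of maximum degree three and largest delay $\tau$ on which a periodic schedule gains a constant factor in accuracy in time $O(\tau\sqrt{\kappa})$, where $\kappa\geq2$ is the local condition number. Every linear-span algorithm with independently sampled edges needs time $\Omega(\tau\sqrt{n\kappa}/\min(n,\kappa)^{1/4})$ on this tree, for worst-case objectives on $\ell^2$, whatever its sampling distribution. Third, we give an explicit tuning of ESDACD that needs time $O(B\sqrt{n\kappa})$ on every network, where $B$ is a lower bound on the broadcast time. For fixed $\kappa$, the worst-case price of independent sampling under local synchrony is therefore $\Theta(\sqrt n)$ among linear-span algorithms.
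\end{abstract}

\maketitle

\section{Introduction}

In decentralized optimization, the nodes of a network minimize a sum $\sum_{i=1}^n f_i$ of private functions by exchanging messages with their neighbors. Synchronous methods such as SSDA \citep{scaman} pay the largest delay of the network at every round. The ESDACD algorithm of \citet{esdacd} replaces rounds by a random sequence of edges, and a node waits only for the partner of its next exchange. Its authors bound the average time per iteration by $14\,\bar p\,\tau_{\max}$, where $\bar p$ is the largest probability that a node takes part in an iteration and $\tau_{\max}$ is the largest delay. They deduce that ESDACD keeps up with SSDA on sufficiently regular graphs. They also suggest sampling slow edges less often, but a bound in terms of $\tau_{\max}$ cannot measure what this gains.

One might hope to replace $\bar p\,\tau_{\max}$ by the largest load $\max_i\sum_j p_{ij}\tau_{ij}$, and to remove the effect of stragglers by tuning the probabilities $p_{ij}$. \citet{adfs} prove a load bound for schedules with one computation delay and one communication delay, provided that communications are either the slower or the rarer operation. They observe that the restriction is needed for such a bound, and leave general delays open. \citet{even} handle unequal delays by changing the protocol to a loss network, for which they prove an unaccelerated rate. To our knowledge, no earlier result determines the time per iteration for general delays, or bounds the cost of waiting from below for all sampling distributions at once.

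The underlying recursion is a random max-plus system \citep{baccelli}, also known as a heap of pieces. Growth rates have been computed for particular heaps \citep{krob}, and stability conditions are known for related queues in Euclidean space \citep{hail,foss} and in a many-server limit \citep{olvera}. Our first result covers all finite graphs, probabilities and deterministic delays. It expresses the time per iteration, up to logarithmic factors, through the Laplace transforms of the times that information needs to travel between pairs of nodes. The upper bound is a first moment computation. The main work is to show that this computation is nearly tight on every graph, for which we adapt a comparison argument of \citet{vanneuville} from percolation theory.

Our second result is that no choice of probabilities avoids a polynomial loss. The example is a comb with a fast spine and slow teeth. Information must cross the spine, and each tooth must be used. But a spine that carries information also carries waiting. If each tooth is used about once per crossing, then about $\sqrt n$ of these uses must be executed one after the other, for the same reason that a random permutation has an increasing subsequence of length about $\sqrt n$ \citep{hammersley}. A periodic schedule runs all the teeth in parallel. We turn this observation into a lower bound for all linear-span algorithms, using the quadratic functions of \citet{nesterov} split between nodes as in \citet{arjevani} and \citet{scaman}.

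Our third result is that $\sqrt n$ is the right order. On every network, ESDACD with explicit probabilities on a spanning tree loses at most a factor $O(\sqrt n)$ relative to $\sqrt\kappa$ broadcasts. On the comb, this improves the guarantee of \citet{esdacd} for uniform sampling by a factor of order $\sqrt n$. For fixed $\kappa$, no linear-span algorithm with independently sampled edges improves it further by more than a constant.

\section{Model}

The network is a connected graph $(V,E)$ with $n\geq2$ nodes. An exchange along an edge $e$ occupies both endpoints for a deterministic time $\tau_e>0$, which includes any computation. Each iteration samples one edge from a distribution $p$, independently of the other iterations. We delete the edges with $p_e=0$ and assume that the graph remains connected. The largest and smallest remaining delays are $\tau_{\max}$ and $\tau_{\min}$, and $\bar p=\max_i\sum_{e\ni i}p_e$.

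Time is counted as in \citet{esdacd}. Each node has a finishing time $H_i$, initially zero, and sampling $e=\{i,j\}$ performs
\begin{equation}\label{eq:recursion}
H_i,\,H_j\ \leftarrow\ \max(H_i,H_j)+\tau_e .
\end{equation}
Let $T_{\max}(k)$ be the value of $\max_iH_i$ after $k$ iterations. By the subadditive ergodic theorem, $T_{\max}(k)/k$ converges almost surely and in mean to a constant $\tbar$, the \emph{average time per iteration}. Moreover, $\EE\, T_{\max}(k)\geq k\tbar$ for every $k$.

Unless stated otherwise, each $f_i:\ell^2\to\mathbb R$ is $\sigma$-strongly convex and $L$-smooth, and $\kappa=L/\sigma$. The minimizer of the sum is $x^\star$. As usual, we work in $\ell^2$ so that lower bounds hold for arbitrarily many iterations.

In a \emph{span algorithm}, node $i$ holds a subspace of $\ell^2$, called its memory, which is initially $\{0\}$. It may add $\nabla f_i(x)$ or $\nabla f_i^*(x)$ for any $x$ in its memory, as often as it likes and at no cost. Here $f_i^*$ is the Fenchel conjugate. The endpoints of a sampled edge may share their whole memories. The estimate $x_i(k)$ of node $i$ after $k$ iterations must lie in its memory. The algorithm may know the entire sequence of edges in advance.

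An algorithm with distribution $p$ has \emph{rate} $\theta\in(0,1)$ on a class of objectives if, for every instance in the class, there is $C<\infty$ such that
\[
\max_i\EE\|x_i(k)-x^\star\|^2\leq C(1-\theta)^k\qquad\text{for all }k .
\]
The distribution may depend on the network and on the class, but not on the instance. We measure performance by the \emph{time constant} $\tbar/\theta$, the inverse of the ratio used in Corollary~3 of \citet{esdacd}. It is the coefficient of $\ln(1/\varepsilon)$ in the running time guaranteed for accuracy $\varepsilon$.

We use one fact about ESDACD. Given weights $\mu_e>0$, let $A$ be the $V\times E$ matrix whose column for $e=\{i,j\}$ has entries $\mu_e$ and $-\mu_e$ in rows $i$ and $j$. ESDACD, run with the bounds $\sigma$ and $L$, is a span algorithm with rate $\theta_{\rm E}$, where
\begin{equation}\label{eq:esdacd}
\theta_{\rm E}^2=\frac{\lambda^+_{\min}(AA^T)}{2\kappa}\,\min_e\frac{p_e^2}{\mu_e^2\,(A^+A)_{ee}}
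\end{equation}
and $\lambda_{\min}^+$ is the smallest positive eigenvalue. Indeed, Theorem~1 of \citet{esdacd}, whose proof does not depend on the dimension, gives $\EE\|A(v_k-v^\star)\|^2\leq C(1-\theta_{\rm E})^k$ for the dual iterates $v_k$ and a dual optimum $v^\star$. The estimates $x_i(k)=\nabla f_i^*((Av_k)_i)$ inherit this rate because $\nabla f_i^*$ is Lipschitz. On a tree, $A^+A$ is the identity.

\section{Time per iteration}

\subsection{Chains}
Let each edge $e$ ring at the points of an independent Poisson process of rate $p_e$. The successive rings form the sequence of iterations. This Poisson time only orders the exchanges, and is distinct from the running time in~\eqref{eq:recursion}.

A \emph{chain} is a sequence of rings at increasing times in which consecutive edges share a node. By induction on~\eqref{eq:recursion}, $T_{\max}(k)$ is the largest total delay of a chain among the first $k$ rings. For a nonempty set $S\subset E$, let $N_t(S)$ be the largest number of rings of edges of $S$ on a chain in $[0,t]$, and let $\nu(S)=\lim_t\EE N_t(S)/t$. Write $E_s=\{e:\tau_e\geq s\}$. Since $\tau_e=\int_0^\infty\one\{e\in E_s\}\,ds$,
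\begin{equation}\label{eq:layers}
\max_{0<s\leq\tau_{\max}}s\,\nu(E_s)\ \leq\ \tbar\ \leq\ \int_0^{\tau_{\max}}\nu(E_s)\,ds .
\end{equation}

We write $(u,s)\to(v,t)$ if a walker can leave $u$ at time $s$ and be at $v$ at time $t$, by waiting at nodes and crossing edges when they ring in $(s,t)$. Define
\[
T_{uv}=\inf\{t:(u,0)\to(v,t)\},\qquad G_\beta(u,v)=\EE\,\ee^{-\beta T_{uv}}\quad(\beta>0).
\]
The matrix $G_\beta$ is symmetric by time reversal. On a tree, $T_{uv}$ is a sum of independent exponential variables, so
\begin{equation}\label{eq:tree}
G_\beta(u,v)=\prod_{e\text{ between }u\text{ and }v}\frac{p_e}{p_e+\beta}.
\end{equation}

\subsection{Arbitrary delays}
Let $M_S$ be the diagonal matrix with entries $m_u=\sum_{e\in S,\,e\ni u}p_e$. The operator norm $\|M_S^{1/2}G_\beta M_S^{1/2}\|$ is positive, continuous and nonincreasing in $\beta$. We define $\beta(S)$ as the unique solution of
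\begin{equation}\label{eq:beta}
\big\|M_S^{1/2}G_\beta M_S^{1/2}\big\|=\beta .
\end{equation}
Both $\nu(S)$ and $\beta(S)$ make sense for rates that do not sum to one, and both are homogeneous of degree one in the rates.

\begin{theorem}\label{thm:time}
Let $c_n=261\lceil\ln n\rceil^2\ln(20n)$. For every network, every distribution $p$ and every nonempty $S\subset E$,
\begin{equation}\label{eq:nu}
\beta(S)/c_n\leq\nu(S)\leq2\ee\,\beta(S).
\end{equation}
Consequently, with $\Lambda=\max_{0<s\leq\tau_{\max}}s\,\beta(E_s)$,
\begin{equation}\label{eq:time}
\frac{\Lambda}{c_n}\ \leq\ \tbar\ \leq\ 2\ee\int_0^{\tau_{\max}}\beta(E_s)\,ds\ \leq\ 2\ee\Big(1+\ln\frac{\tau_{\max}}{\tau_{\min}}\Big)\Lambda .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:time}. For the lower bound, a small $\nu(S)$ means that no pair of nodes is likely to be joined quickly through a ring of $S$, since a chain could otherwise travel back and forth between them. We upgrade this bound on probabilities to a bound on high moments, which controls the powers of the matrix in~\eqref{eq:beta}.

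Replacing $G_\beta$ by the identity would give $\beta(S)=\max_um_u$, which is the load. The off-diagonal entries account for waiting that is passed along by other edges. For example, take a path whose edges have probability $a$, and attach to each of its nodes a pendant edge of probability $b$, with $b\leq a\leq n^2b$. If $S$ is the set of pendant edges, then $M_S=bI$, and \eqref{eq:tree} gives $\|G_\beta\|\asymp\min(n,1+a/\beta)$. Hence $\beta(S)\asymp\sqrt{ab}$, while the load of $S$ is only $b$.

\subsection{Equal delays}
For a bound in terms of $\bar p\,\tau_{\max}$, the best constant can be identified. Let
\[
c_\star=\min_{z>1}\frac{2z-1}{\ln z}=4.311\ldots,
\]
which is the root larger than $2$ of $c\ln(2\ee/c)=1$.

\begin{proposition}\label{prop:constant}
For every network and every $p$, we have $\tbar\leq c_\star\bar p\,\tau_{\max}$. On complete graphs with uniform sampling and equal delays, $\tbar/(\bar p\,\tau_{\max})\to c_\star$ as $n\to\infty$.
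\end{proposition}

Thus $c_\star$ is the sharp asymptotic constant in Theorem~2 of \citet{esdacd}, and the value $c<4$ announced after that theorem for regular graphs cannot hold in general. The number itself is classical. It is the height constant of random binary search trees \citep{devroye}, and \citet{vanzon} obtained it as the speed of the mean-field form of~\eqref{eq:recursion}. Appendix~\ref{app:constant} contains the short proof.

\section{Performances}

\subsection{A lower bound for all sampling distributions}
Let $n=6N$ with $N\geq6$. The \emph{comb} consists of a path on $3N$ nodes, called the spine, and one leaf attached to each spine node by an edge called a tooth. Spine edges have delay $1$ and teeth have delay $\tau\geq n$.

A periodic schedule is fast on this network. Activate all teeth, then the spine edges from left to right, then the spine edges from right to left, and finally all teeth again. Under~\eqref{eq:recursion}, one period takes time at most $3\tau$ and gives every node the gradient of $\sum_if_i$ at a common point. The accelerated gradient method \citep{nesterov} then reaches accuracy $\varepsilon$ in time $3\tau\sqrt{\kappa_g}\ln(C/\varepsilon)$, where $\kappa_g\leq\kappa$ is the condition number of the sum.

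\begin{theorem}\label{thm:lower}
On the comb, the following bounds hold for every sampling distribution $p$.
\begin{enumerate}
\item[(i)] If $\kappa\geq2$, every span algorithm with rate $\theta$ on the $\sigma$-strongly convex and $L$-smooth local functions satisfies
\[
\frac{\tbar}{\theta}\ \geq\ \frac{\tau\sqrt{n\kappa}}{160\,\min(n,\kappa)^{1/4}} .
\]
\item[(ii)] If $\kappa\geq2$, the rate~\eqref{eq:esdacd} of ESDACD satisfies $\tbar/\theta_{\rm E}\geq\tau\sqrt{n\kappa}/160$ for all weights $\mu$.
\item[(iii)] Let $\kappa_g\geq2$. Consider the smooth and strongly convex local functions whose sum has condition number at most $\kappa_g$, with no bound on the local condition numbers. Every span algorithm with rate $\theta$ on this class satisfies $\tbar/\theta\geq\tau\sqrt{n\kappa_g}/160$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses two features of $p$: the mean number of iterations needed to cross the middle of the spine, and the smallest probability of a tooth. A good rate forces the first to be small and the second to be large. Together, these properties create chains with many teeth.

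\subsection{A matching choice of parameters}
Consider now any network and a rooted spanning tree. Let $B$ be the larger of two quantities: the largest total delay of a path from the root, and the largest total delay of the edges from one node to its children. Let $B^\star$ be the minimum of $B$ over rooted spanning trees. This is a weighted form of the poise of \citet{ravi}.

No schedule, random or not, broadcasts a message in time less than $B^\star$. Indeed, the edges along which nodes first receive the message form a tree rooted at the source, and exchanges along a path or at a common node cannot overlap. Conversely, a shortest-path tree has $B\leq d_{\max}D$, where $d_{\max}$ is the maximum degree and $D$ is the diameter for the delays.

We index each edge of the tree by its lower endpoint $c$. Let $\pi(c)$ be the parent of $c$, and let $n_c$ be the number of nodes in the subtree rooted at $c$. Set
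\begin{equation}\label{eq:tuning}
\ell_c=\frac{n_{\pi(c)}-n_c}{n}+\frac{\tau_c}{B},\qquad
r_c=\sqrt{\frac{n_c}{\ell_c}},\qquad
p_c=\mu_c=\frac{r_c}{Z},\qquad Z=\sum_cr_c .
\end{equation}
Edges outside the tree are not sampled, so $\tau_{\max}\leq B$.

\begin{theorem}\label{thm:upper}
For every network and every rooted spanning tree, ESDACD with the parameters~\eqref{eq:tuning} satisfies
\[
\frac{\tbar}{\theta_{\rm E}}\ \leq\ 435\sqrt{\kappa\,nB\,\tau_{\max}}\ \leq\ 435\,B\sqrt{n\kappa}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, relies on Theorem~\ref{thm:time}. The second term of $\ell_c$ makes slow edges rare. The first term does not involve delays. It lowers the probability of an edge, however fast, when a large part of the tree branches off next to it, and this limits the spread of waiting between branches.

\begin{corollary}\label{cor:price}
Let $n\geq36$ be a multiple of $6$ and let $\kappa\geq2$. For a network, let $\mathcal T$ be the infimum of $\tbar/\theta$ over sampling distributions and span algorithms. Then
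\[
\frac{\sqrt n}{320\,\min(n,\kappa)^{1/4}}\ \leq\ \sup_{\text{networks on $n$ nodes}}\ \frac{\mathcal T}{B^\star\sqrt\kappa}\ \leq\ 435\sqrt n .
\]
In particular, the supremum is $\Theta(\sqrt n)$ for fixed $\kappa$.
\end{corollary}

\begin{proof}
The comb, rooted at an end of its spine, has $B\leq2\tau$. Apply Theorems~\ref{thm:lower}(i) and~\ref{thm:upper}.
\end{proof}

\subsection{Comparison to other schedules}
Table~\ref{tab:comb} collects the time constants on the comb. Its Laplacian has eigengap of order $n^{-2}$, and it satisfies both graph assumptions of \citet{esdacd} under uniform sampling, which gives the first row.

\begin{table}[ht]
\centering
\begin{tabular}{l|c}
Method & Time constant\\ \hline
SSDA, or ESDACD with uniform sampling & $O(n\,\tau\sqrt\kappa)$\\
ESDACD with the best $p$ and $\mu$, at rate~\eqref{eq:esdacd} & $\Theta(\sqrt n\,\tau\sqrt\kappa)$\\
Any span algorithm with independently sampled edges & $\Omega\big(\sqrt n\,\tau\sqrt\kappa/\min(n,\kappa)^{1/4}\big)$\\
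Accelerated gradient with a periodic schedule & $O(\tau\sqrt\kappa)$
\end{tabular}
\medskip
\caption{Time needed to gain a constant factor in accuracy on the comb.}
\label{tab:comb}
\end{table}

The gap between the second and the last row is entirely due to waiting. Root the comb at an end of its spine. Then \eqref{eq:tuning} gives $r_c\leq\sqrt2$ on teeth and $r_c\leq n/\sqrt2$ on the spine, so every node has load at most $3\tau/Z$. Appendix~\ref{app:upper} shows that $1/\theta_{\rm E}\leq2Z\sqrt\kappa$. Each node therefore works for an average time of at most $6\tau\sqrt\kappa$ per $1/\theta_{\rm E}$ iterations. By Theorem~\ref{thm:lower}(ii), even the busiest node works only a fraction $O(n^{-1/2})$ of the time.

\section{Conclusion}

We determined the time per iteration of locally synchronous random schedules up to logarithmic factors, for all graphs and deterministic delays. For fixed $\kappa\geq2$, independent sampling costs span algorithms a factor $\Theta(\sqrt n)$ in the worst case, and a tuned ESDACD attains this order. On the comb, such an algorithm can do better only by changing how edges are sampled or by giving up the waiting rule.

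Two questions remain. When the local condition number grows, Corollary~\ref{cor:price} leaves a gap of $\min(n,\kappa)^{1/4}$, and we do not know whether variance reduction can gain this factor on every network. We have also not tried to optimize the power of the logarithm in Theorem~\ref{thm:time}.

\appendix

\section{Detailed eigenvalue bounds proof}\label{app:time}

This section proves Theorem~\ref{thm:time}. The first two inequalities of~\eqref{eq:time} follow from \eqref{eq:layers} and~\eqref{eq:nu}. The third holds because $\beta(E_s)\leq\Lambda/\max(s,\tau_{\min})$. It remains to prove~\eqref{eq:nu}.

Fix $S$, and write $M=M_S$, $\nu=\nu(S)$ and $m(U)=\sum_{u\in U}m_u$. For $U\subset V$, let $R_t(U)$ be the set of nodes $v$ such that $(u,0)\to(v,t)$ for some $u\in U$. By time reversal, $\{u:(u,0)\to(v,t)\}$ has the law of $R_t(v)$. In particular, the matrix $K_t(u,v)=\PP(v\in R_t(u))$ is symmetric.

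We use two standard facts on Poisson processes \citep{last}. The Harris inequality states that bounded decreasing functions of the process are nonnegatively correlated. The Mecke formula states that the expectation of a sum over tuples of distinct points is the integral, against the intensity, of the expected summand with these points added to the process.

\subsection{Upper bound}
If $N_t(S)\geq j$, there are rings of edges $e_1,\dots,e_j\in S$ at times $t_1<\dots<t_j\leq t$, and nodes $u_i\in e_i$ and $v_i\in e_{i+1}$, such that $(u_i,t_i)\to(v_i,t_{i+1})$ for all $i<j$. These connections concern disjoint open intervals of time. We count such configurations with the Mecke formula, bound the indicator of $t_j\leq t$ by $\ee^{\beta(t-t_j)}$, and use $\int_0^\infty\ee^{-\beta s}K_s\,ds=G_\beta/\beta$. For every $\beta>0$, this gives
\[
\PP(N_t(S)\geq j)\leq\ee^{\beta t}\beta^{-j}\sum_{e_1,\dots,e_j\in S}\ \prod_{i=1}^jp_{e_i}\prod_{i=1}^{j-1}\one_{e_i}^TG_\beta\one_{e_{i+1}},
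\]
where $\one_e\in\mathbb R^V$ is the indicator of the endpoints of $e$.

Let $Q$ have columns $\sqrt{p_e}\,\one_e$ for $e\in S$, and let $\xi=(\sqrt{p_e})_{e\in S}$, so that $\|\xi\|\leq1$. The sum above equals $\xi^T(Q^TG_\beta Q)^{j-1}\xi$. The inequality $(x_u+x_v)^2\leq2x_u^2+2x_v^2$ gives $QQ^T\preceq2M$, so $Q=M^{1/2}J$ for a matrix $J$ with $\|J\|^2\leq2$. Choose $\beta=2\ee\,\beta(S)$. Then
\[
\|Q^TG_\beta Q\|\leq2\|M^{1/2}G_\beta M^{1/2}\|\leq2\beta(S)=\beta/\ee .
\]
Hence $\PP(N_t(S)\geq j)\leq\beta^{-1}\ee^{\beta t-j+1}$. Summing over $j\geq\beta t$ gives $\EE N_t(S)\leq\beta t+O(1)$, and so $\nu\leq2\ee\,\beta(S)$.

\subsection{A comparison lemma}
The next lemma adapts Theorem~2 of \citet{vanneuville}, which concerns the volume of a percolation cluster, to subadditive functions of the set $R_t$.

\begin{lemma}\label{lem:comparison}
Let $w:2^V\to[0,\infty)$ be nondecreasing and satisfy $w(U\cup U')\leq w(U)+w(U')$. Suppose that $\EE\,\ee^{-w(R_t(x))}\geq1/2$ for every node $x$. Then, for every node $x$ and every integer $k\geq1$,
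\[
\EE\,\ee^{w(R_{t/2}(x))}\leq2\qquad\text{and}\qquad\|w(R_{t/2}(x))\|_{L^k}\leq k .
\]
\end{lemma}

\begin{proof}
The process $R_s(U)$ is a finite Markov chain with generator
\[
\mathcal L\phi(U)=\sum_{y\notin U}p(U,y)\,[\phi(U\cup y)-\phi(U)],\qquad p(U,y)=\sum_{u\in U}p_{uy}.
\]
Let $g_s(U)=\EE\,\ee^{-w(R_s(U))}$, which is nonincreasing in $s$ and in $U$. We have $R_s(U\cup y)=R_s(U)\cup R_s(y)$, and both sets grow when rings are added. Subadditivity and the Harris inequality give
\[
g_s(U\cup y)\geq g_s(U)\,g_s(y)\geq g_s(U)/2\qquad(s\leq t).
\]
Put $\phi_s=1/g_s$. The backward equation $\partial_sg_s=\mathcal Lg_s$ yields, for $s\leq t$,
\[
\partial_s\phi_s(U)=\sum_{y\notin U}p(U,y)\,\frac{g_s(U\cup y)}{g_s(U)}\,[\phi_s(U\cup y)-\phi_s(U)]\geq\tfrac12\mathcal L\phi_s(U),
\]
since each bracket is nonnegative. Thus $s\mapsto\ee^{(t-s)\mathcal L/2}\phi_s$ is nondecreasing on $[0,t]$. At the set $\{x\}$, its value for $s=0$ is $\EE\,\ee^{w(R_{t/2}(x))}$, and its value for $s=t$ is $1/g_t(x)\leq2$. The moment bound follows from $\ee^{w}\geq1+w^k/k!$ and $k!\leq k^k$.
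\end{proof}

\subsection{Lower bound}
Note that $\nu\geq\max_{e\in S}p_e>0$. Set
\[
k=\lceil\ln n\rceil,\qquad\delta=\frac1{4\ln(20n)},\qquad h=\frac{\delta}{3\nu},\qquad\Gamma=\frac{4k^2}{h}.
\]
For a node $y$ and a deterministic set $U$, define
\[
\psi_y(U)=1-\EE\exp\Big(-\frac h2\,m\big(U\cap R_h(y)\big)\Big).
\]
This function of $U$ is nonnegative, nondecreasing and subadditive.

\begin{lemma}\label{lem:echo}
For all nodes $x$ and $y$, we have $\EE\,\psi_y(R_h(x))\leq\delta$.
\end{lemma}

\begin{proof}
Let $\Omega_{xy}$ be the event that an edge of $S$ rings at some time $s\in(0,3h)$ and has an endpoint $z$ with $(x,0)\to(z,s)\to(y,3h)$. Time reversal gives $\PP(\Omega_{xy})=\PP(\Omega_{yx})$.

Divide time into windows of length $3h$. A walker that begins a window at one of $x,y$ moves to the other through a ring of $S$ if the corresponding event occurs in that window, and waits otherwise. The rings it uses form a chain. Therefore $\PP(\Omega_{xy})\leq3h\nu=\delta$.

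Let $R'=\{z:(z,2h)\to(y,3h)\}$. This set has the law of $R_h(y)$, and $R_h(x)$, $R'$ and the rings in $(h,2h)$ are independent. The event $\Omega_{xy}$ occurs if an edge of $S$ that meets $R_h(x)\cap R'$ rings in $(h,2h)$. These edges have total rate at least $m(R_h(x)\cap R')/2$, so $\PP(\Omega_{xy})\geq\EE\,\psi_y(R_h(x))$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $R'$ be an independent copy of the process $R$. For all nodes $x,y$ and all $s,s'\leq h/4$,
\[
\big\|m\big(R_s(x)\cap R'_{s'}(y)\big)\big\|_{L^k}\leq\Gamma .
\]
\end{lemma}

\begin{proof}
Call a set $U$ \emph{light} if $\psi_y(U)\leq1/2$ for every $y$. Since $x\in R_h(x)$, Lemma~\ref{lem:echo} shows that singletons are light. Let $\chi(U)$ be the least number of light sets that cover $U$. This function is finite, nondecreasing and subadditive. We apply Lemma~\ref{lem:comparison} three times.

First take $w=\psi_y/(2\delta)$ and $t=h$. The hypothesis holds by Lemma~\ref{lem:echo} and $\ee^{-w}\geq1-w$. Markov's inequality gives
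\[
\PP\big(\psi_y(R_{h/2}(x))>1/2\big)\leq2\ee^{-1/(4\delta)}=\frac1{10n}.
\]
By a union bound over $y$, the set $R_{h/2}(x)$ is light with probability at least $9/10$, for every $x$.

Next take $w=\chi/2$ and $t=h/2$. The hypothesis holds because $\frac9{10}\ee^{-1/2}>\frac12$. We obtain $\|\chi(R_{h/4}(x))\|_{L^k}\leq2k$.

Finally, for a light set $U$, take $w=\frac h2m(U\cap\cdot)$ and $t=h$. The hypothesis is the definition of lightness, so $\|m(U\cap R'_{h/2}(y))\|_{L^k}\leq2k/h$. By Minkowski's inequality, every set $U$ satisfies
\[
\|m(U\cap R'_{h/2}(y))\|_{L^k}\leq2k\,\chi(U)/h .
\]
Apply this conditionally on $U=R_{h/4}(x)$, and then use the bound on $\chi$. The result follows because the sets grow with time.
\end{proof}

We now finish the proof of~\eqref{eq:nu}. Let $t=h/(4k)$, fix $x$ and $y$, and define
\[
D_i=\{z:(x,0)\to(z,it)\to(y,kt)\},\qquad1\leq i\leq k .
\]
Each $D_i$ is the intersection of two independent sets with the laws of $R_{it}(x)$ and $R_{(k-i)t}(y)$. Write $z_0=x$ and $z_k=y$. Independence over disjoint time intervals, H\"older's inequality and Lemma~\ref{lem:moments} give
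\[
(K_tM)^k(x,y)=\EE\sum_{z_1,\dots,z_{k-1}}\prod_{i=1}^km_{z_i}\one\{(z_{i-1},(i-1)t)\to(z_i,it)\}\leq\EE\prod_{i=1}^km(D_i)\leq\Gamma^k .
\]
The row sums of $(K_tM)^k$ are thus at most $n\Gamma^k$, so the spectral radius of $K_tM$ is at most $\ee\Gamma$. Since $K_t$ is symmetric, this means that $\|M^{1/2}K_tM^{1/2}\|\leq\ee\Gamma$. The diagonal of this matrix shows that $\max_um_u\leq\ee\Gamma$ as well.

Take $\beta=2\ee\Gamma$. Then $\beta t=2\ee k\geq\ln n$, so $G_\beta(u,v)\leq K_t(u,v)+1/n$ for all $u,v$. The norm of a nonnegative matrix is monotone in its entries, and therefore
\[
\|M^{1/2}G_\beta M^{1/2}\|\leq\ee\Gamma+m(V)/n\leq\beta .
\]
It follows that $\beta(S)\leq2\ee\Gamma=96\ee\,k^2\ln(20n)\,\nu\leq c_n\nu$. \qed

\section{Detailed lower bound proof}\label{app:lower}

This section proves Theorem~\ref{thm:lower}. Divide the comb into left, middle and right thirds, each with $N$ spine nodes and their leaves. Let $X=\sum_e1/p_e$, summed over the $N-1$ spine edges inside the middle third. Let $b$ be the smallest probability of a tooth.

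\subsection{Chains with many teeth}

\begin{lemma}\label{lem:sweep}
For every real $\rho\in[1,N]$, we have $\displaystyle\frac{\tau}{\tbar}\leq\frac{8\rho X}{N}+\frac1{\rho b}$.
\end{lemma}

\begin{proof}
Let $j=\lceil\rho\rceil\leq\min(N,2\rho)$. The middle third contains $\lfloor N/j\rfloor\geq N/(2j)$ disjoint segments of $j$ consecutive spine nodes. In one of them, the sum $X'$ of $1/p_e$ over the internal spine edges is at most $2jX/N$.

Consider a cycle of three consecutive phases on this segment. In the first, a token goes from the left end to the right end, crossing each edge at its next ring. The second lasts until one of the $j$ teeth of the segment rings. In the third, a token goes from the right end to the left end. Successive cycles have independent and identically distributed lengths, with mean at most $2X'+1/(jb)$.

In each cycle, a walker can follow the first token up to the base of the tooth that will ring, wait there for that ring, and return to the left end with the second token. Hence a single chain contains a ring of a tooth from every cycle. The elementary renewal theorem gives $\tbar\geq\tau/(2X'+1/(jb))$, which implies the claim.
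\end{proof}

\subsection{Constraints imposed by the rate}
We use the functions of \citet{scaman}, with a free choice of where to place them. Define operators $P_1$ and $P_2$ on $\ell^2$ by
\[
\langle x,P_1x\rangle=x_1^2+\sum_{l\geq1}(x_{2l}-x_{2l+1})^2,\qquad
\langle x,P_2x\rangle=\sum_{l\geq1}(x_{2l-1}-x_{2l})^2 .
\]
Both lie between $0$ and $2I$. Given disjoint sets $U,W$ of $j$ nodes each, let
\begin{equation}\label{eq:hard}
f_i(x)=\frac\sigma2\|x\|^2+\frac{L-\sigma}4\Big[\one\{i\in U\}\big(\langle x,P_1x\rangle-2x_1\big)+\one\{i\in W\}\langle x,P_2x\rangle\Big].
\end{equation}
Each $f_i$ is $\sigma$-strongly convex and $L$-smooth, and the sum has condition number at most $1+2j(\kappa-1)/n$. With the convention $x_0=1$, the optimality conditions are
\[
2n\,x_l+j(\kappa-1)(2x_l-x_{l-1}-x_{l+1})=0,\qquad l\geq1 .
\]
Hence $x^\star_l=q^l$, where $q\in(0,1)$ solves
\[
q^{-1/2}-q^{1/2}=\eta,\qquad\eta=\sqrt{\frac{2n}{j(\kappa-1)}} .
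\]
In particular, $1-q\leq\ln(1/q)\leq\eta$.

Say that a node has \emph{level at most $l$} if its memory is supported on the first $l$ coordinates. Its squared error is then at least $q^{2l}\|x^\star\|^2$. The operator $P_1$ is block diagonal with blocks $\{1\},\{2,3\},\dots$, and $P_2$ with blocks $\{1,2\},\{3,4\},\dots$. The Hessians of the $f_i$ and their inverses have the same blocks. Therefore local computations at a node outside $U$ preserve every even bound on the level, and those at a node outside $W$ preserve every odd bound.

\begin{lemma}\label{lem:rate}
Suppose that a span algorithm has rate $\theta$ on the instance~\eqref{eq:hard}.
\begin{enumerate}
\item[(a)] If $U$ lies in the left third and $W$ in the right third, then $\theta X\leq2\eta$.
\item[(b)] If $U$ consists of one leaf whose tooth has probability $b$, then $\theta/b\leq\min(1,4\eta)$.
\end{enumerate}
\end{lemma}

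\begin{proof}
(a) Let a token start at the left end of the middle third of the spine and travel back and forth across that third, crossing its next edge whenever this edge is sampled. Let $Y_k$ be the number of one-way trips completed in $k$ iterations. Removing the edge that the token is waiting for splits the comb into two sides. We claim that levels are at most $Y_k+1$ on the side of the token, and at most $Y_k$ on the other side.

This holds initially. The token is on the left side exactly when $Y_k$ is even. So the bound is always odd on the left side, which avoids $W$, and even on the right side, which avoids $U$. Local computations and exchanges within a side therefore preserve the claim. When the awaited edge is sampled, its far endpoint may acquire the larger bound. If the trip continues, this endpoint joins the side of the token. If the trip ends, the count increases by one and bounds all levels. The claim is preserved in both cases.

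The durations of the trips are independent and identically distributed with mean $X$, so $\EE Y_k/k\to1/X$. By Jensen's inequality, the expected squared error is at least $q^{2\EE Y_k+2}\|x^\star\|^2$. Comparing exponents gives
\[
\theta\leq-\ln(1-\theta)\leq2\ln(1/q)/X\leq2\eta/X .
\]

(b) We argue as in the lower bound of \citet{lan} for finite sums. Let $Y_k$ now be the number of times the tooth is sampled in $k$ iterations. By induction, the leaf has level at most $2Y_k+1$ and every other node has level at most $2Y_k$. Since $Y_k$ is binomial, the expected squared error at any other node is at least
\[
\EE\,q^{4Y_k}\,\|x^\star\|^2=\big(1-b(1-q^4)\big)^k\|x^\star\|^2 .
\]
Hence $\theta\leq b(1-q^4)\leq b\min(1,4\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Lemma~\ref{lem:sweep} gives, for every $\rho\in[1,N]$,
\begin{equation}\label{eq:combine}
\frac{\tau\theta}{\tbar}\leq\frac{8\rho}{N}\,\theta X+\frac1\rho\,\frac\theta b .
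\end{equation}

(i) Let $\omega=\sqrt{\min(n,\kappa)}$, and recall that $\kappa-1\geq\kappa/2$. Lemma~\ref{lem:rate}(a) with $j=n/3$ gives $\theta X\leq7/\sqrt\kappa$. Lemma~\ref{lem:rate}(b) with $j=1$ gives $\theta/b\leq8\omega/\sqrt\kappa$. Since $1\leq\omega\leq\sqrt{6N}\leq N$, we may take $\rho=\sqrt{N\omega}$. The right side of~\eqref{eq:combine} is then at most
\[
64\sqrt{\omega/(N\kappa)}\leq160\sqrt{\omega/(n\kappa)} .
\]

(ii) As in (i), $\theta_{\rm E}X\leq7/\sqrt\kappa$. Let $e$ be a tooth of probability $b$. The Rayleigh quotient of the centered indicator of its leaf gives $\lambda_{\min}^+(AA^T)\leq\mu_e^2\,n/(n-1)\leq2\mu_e^2$. By~\eqref{eq:esdacd}, $\theta_{\rm E}/b\leq1/\sqrt\kappa$. With $\rho=\sqrt N$, the right side of~\eqref{eq:combine} is at most $57/\sqrt{N\kappa}\leq160/\sqrt{n\kappa}$.

(iii) Apply both parts of Lemma~\ref{lem:rate} with $j=1$ and $\kappa=1+n(\kappa_g-1)/2$. These instances belong to the class, and $\eta=2/\sqrt{\kappa_g-1}\leq3/\sqrt{\kappa_g}$. With $\rho=\sqrt N$, the right side of~\eqref{eq:combine} is at most $60/\sqrt{N\kappa_g}\leq160/\sqrt{n\kappa_g}$. \qed

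\section{Detailed tuning proof}\label{app:upper}

This section proves Theorem~\ref{thm:upper}. Sums over $c$ run over all nodes other than the root $o$.

\begin{lemma}\label{lem:gap}
The parameters~\eqref{eq:tuning} give $\theta_{\rm E}\geq1/(2Z\sqrt\kappa)$.
\end{lemma}

\begin{proof}
Along a path from the root, the first terms of $\ell_c$ telescope to at most $1$, and the second terms sum to at most $1$. For $x\in\mathbb R^V$ with mean $\bar x$, the Cauchy--Schwarz inequality along these paths gives
\[
\sum_v(x_v-\bar x)^2\leq\sum_v(x_v-x_o)^2\leq2\sum_c\frac{n_c}{\ell_c}(x_c-x_{\pi(c)})^2=2Z^2\,x^TAA^Tx .
\]
Thus $\lambda^+_{\min}(AA^T)\geq1/(2Z^2)$. We conclude by~\eqref{eq:esdacd}, with $p=\mu$ and $A^+A=I$.
\end{proof}

\begin{lemma}\label{lem:treebeta}
The parameters~\eqref{eq:tuning} give $\beta(E_s)\leq20\,Z^{-1}\sqrt{nB/s}$ for $0<s\leq\tau_{\max}$.
\end{lemma}

\begin{proof}
By homogeneity, we may use the rates $r_c$ in place of $p_c$. Let $\gamma=B/s\geq1$ and $\beta=20\sqrt{n\gamma}$. Call $c$ \emph{slow} if $\tau_c\geq s$, and set
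\[
a_c=\frac{r_c}{r_c+\beta},\qquad w_c=\frac{r_c}{\beta}\,\one\{c\text{ is slow}\}.
\]
A slow edge has $r_c^2\leq n_cB/\tau_c\leq n\gamma$, so $w_c\leq1/20$.

\emph{Reduction to one inequality per node.} By~\eqref{eq:tree}, $G_\beta$ is the covariance matrix of the Gaussian vector defined by $y_o=\xi_o$ and $y_c=a_cy_{\pi(c)}+\sqrt{1-a_c^2}\,\xi_c$, where the $\xi_v$ are independent standard normal variables. Therefore
\[
x^TG_\beta^{-1}x=x_o^2+\sum_c\frac{(x_c-a_cx_{\pi(c)})^2}{1-a_c^2}.
\]
By~\eqref{eq:beta}, it suffices to prove $M_{E_s}\preceq\beta G_\beta^{-1}$, that is,
\begin{equation}\label{eq:goal}
\sum_cw_c\big(x_c^2+x_{\pi(c)}^2\big)\leq x^TG_\beta^{-1}x\qquad\text{for all }x\in\mathbb R^V .
\end{equation}
For $a,\lambda\in[0,1)$ and real $u,v$, maximizing over $u$ shows that
\[
\lambda u^2-\frac{(u-av)^2}{1-a^2}\leq\Phi(a,\lambda)\,v^2,\qquad\Phi(a,\lambda)=\frac{a^2\lambda}{1-(1-a^2)\lambda}.
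\]
Apply this to each edge with $a=a_c$, $\lambda=\frac14+w_c$, $u=x_c$ and $v=x_{\pi(c)}$, and sum. With $g_c=w_c+\Phi(a_c,\frac14+w_c)$, we get
\[
\sum_cw_c\big(x_c^2+x_{\pi(c)}^2\big)\leq x^TG_\beta^{-1}x-\frac14\sum_vx_v^2+\sum_cg_c\,x_{\pi(c)}^2 .
\]
So \eqref{eq:goal} holds if the sum of $g_c$ over the children of each node is at most $1/4$. Since $\Phi(a,\lambda)\leq a^2$ for $\lambda\leq1/2$, we have
\begin{equation}\label{eq:gc}
g_c\leq w_c+r_c^2/\beta^2 .
\end{equation}

\emph{The smaller children.} Fix a node $v$ that has children, and let $d$ be a child with the largest subtree. Set $\alpha=(n_v-n_d)/n_v$ and $\zeta=\min(1,\beta/r_d)$. By~\eqref{eq:tuning}, $r_d^2\leq n\,n_d/(n_v-n_d)\leq n/\alpha$. Hence $\alpha\leq\min(1,n/r_d^2)\leq\zeta^2$.

Every other child $c$ of $v$ has $n_c\leq n_v/2$, and so $r_c^2\leq2n\,n_c/n_v$. Summing over these children gives $\sum r_c^2\leq2n\alpha\leq2n\zeta^2$. At most $\gamma$ of them are slow, by the definition of $B$. By~\eqref{eq:gc} and the Cauchy--Schwarz inequality, their total contribution is at most
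\[
\frac{\sqrt{2n\gamma}\,\zeta}{\beta}+\frac{2n\zeta^2}{\beta^2}\leq\Big(\frac{\sqrt2}{20}+\frac2{400}\Big)\zeta\leq\frac{3\zeta}{32}.
\]

\emph{The largest child.} If $d$ is slow, then \eqref{eq:gc} gives $g_d\leq\frac1{20}+\frac1{400}$, and the total is less than $1/4$. Otherwise $w_d=0$. Since $1-a_d^2\geq1-a_d\geq\zeta/2$,
\[
g_d=\frac{a_d^2}{3+a_d^2}=\frac14-\frac{3(1-a_d^2)}{4(3+a_d^2)}\leq\frac14-\frac{3\zeta}{32},
\]
and the total is again at most $1/4$.
\end{proof}

Theorem~\ref{thm:time} and Lemma~\ref{lem:treebeta} give
\[
\tbar\leq\frac{40\ee}{Z}\int_0^{\tau_{\max}}\sqrt{nB/s}\;ds=\frac{80\ee}{Z}\sqrt{nB\tau_{\max}} .
\]
By Lemma~\ref{lem:gap}, $\tbar/\theta_{\rm E}\leq160\ee\sqrt{\kappa\,nB\tau_{\max}}$. Since $160\ee<435$, this proves Theorem~\ref{thm:upper}. \qed

\section{Detailed sharp constant proof}\label{app:constant}

This section proves Proposition~\ref{prop:constant}. By monotonicity and scaling, we may take all delays equal to $1$, so that $\tbar=\nu(E)$.

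For the upper bound, we use a continuous-time form of the generating function argument of \citet{esdacd}. Fix $z>1$ and let $F(t)=\EE\sum_iz^{H_i(t)}$, where $t$ is Poisson time. A ring of $\{i,j\}$ increases the sum by
\[
2z\max(z^{H_i},z^{H_j})-z^{H_i}-z^{H_j}\leq(2z-1)(z^{H_i}+z^{H_j}).
\]
Thus $F'\leq(2z-1)\bar pF$. Jensen's inequality gives $\ln z\cdot\EE\max_iH_i(t)\leq\ln n+(2z-1)\bar p\,t$. Divide by $t$, let $t\to\infty$ and minimize over $z$.

For the lower bound, give each edge of the complete graph rate $1/(n-1)$. By homogeneity, it suffices to show that $\liminf_n\nu(E)\geq c_\star$. Record the growth of $R_s(x)$ as a binary tree whose leaves are the reached nodes. When a reached node meets an unreached one, its leaf splits into two leaves, one for each node. A leaf of depth $d$ is the end of a chain of $d$ rings that starts at $x$. Restarting from a deepest leaf at times $t,2t,\dots$ shows that $t\,\nu(E)$ is at least the expected height of the tree at time $t$.

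When there are $j$ leaves, each splits at rate $(n-j)/(n-1)$. For fixed $t$, the tree therefore converges in law, as $n\to\infty$, to the Yule tree in which each leaf splits at rate $1$. If $h_t$ is the height of this tree, Fatou's lemma gives $\liminf_n\nu(E)\geq\EE h_t/t$.

The number of leaves of the Yule tree is geometric with mean $\ee^t$. Given that there are $j+1$ leaves, the tree is a random binary search tree on $j$ keys. By \citet{devroye}, the height of such a tree divided by $\ln j$ converges in probability to $c_\star$. Hence $h_t/t\to c_\star$ in probability, and $\liminf_t\EE h_t/t\geq c_\star$. \qed

\end{document}
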